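# The Farthest Trap Sets the Cost of Safe Exploration: Sharp Rates for Squared Exponential and Rational Quadratic Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The safe guaranteed exploration framework of Prajapat et al. assumes that the robot can approach the boundary of its certified region and return. For squared exponential and rational quadratic kernels, it then needs $\epsilon^{-2}\,\mathrm{polylog}(1/\epsilon)$ measurements. We determine the minimax rate as $\epsilon\to0$ when this assumption is removed. We consider a fixed horizon, a fixed terminal set, an initial safe ball, and a constraint on at least two coordinates. Our upper bound holds for arbitrary dynamics. The matching lower bound holds when trajectories can be approximated by piecewise analytic, locally controllable ones. The rate depends only on how far from the initial ball the assumption can fail, and not on the size of the failure. For a point mass with a rational quadratic kernel and a suitable horizon, an arbitrarily large but finite acceleration bound raises the exponent of $1/\epsilon$ from $2$ to a value exponential in the workspace radius. A sensor whose range covers the braking scale restores the exponent $2$.

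## I. Introduction

*Motivation:* A robot that learns its own safety constraint can only measure at places from which it can come back. Prajapat, Köhler, Turchetta, Krause and Zeilinger [1] guarantee exploration up to a tolerance $\epsilon$ after $n\lesssim\beta_n\gamma_n/\epsilon^2$ measurements. Here $\gamma_n$ is the maximum information gain and $\beta_n$ is the confidence parameter. Their Assumptions 4 and 5 ensure that the robot can measure right at the edge of the region it has certified.

Inertia can leave a small gap between that edge and the last point from which the robot can return. One might expect a small gap to have a small cost, since a smooth kernel can predict a short distance beyond its data. We show that this is false in the worst case, and we compute the true cost.

*Related work:* Guaranteed safe exploration with Gaussian processes (GPs) was developed on finite domains in [2], [3] and extended to non-linear dynamics in [1]. The follow-up [4] treats unknown dynamics and restricts its benchmark to policies connected to known safe ones. Its lower bound is a reduction to GP bandits [5]. Such bandit bounds, including the general one in [6], have order $\epsilon^{-2}\,\mathrm{polylog}(1/\epsilon)$ for our kernels. Saligrama [7] studies obstructions to safe adaptive control through the information available before a commitment. Our two-point argument follows the same principle.

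Analytic kernels can predict far from their data [8]. The accuracy of analytic continuation from a fixed set is well understood [9]–[11], and Lemma 1 is a version of these classical estimates. They do not settle the exploration problem, because the robot can enlarge the set on which it measures and approach the gap closely.

To handle this, we borrow the principle that analytic curves are negligible in pluripotential theory [12]. We implement it with auxiliary polynomials that vanish to high order along a curve, as in [13]. The approximation of Green potentials by Blaschke products is also classical [14].

*Contributions:* We define a *trap* as a gap of the kind described above, and the *trap radius* $R_\star$ as the largest distance from the centre of the initial ball at which one can occur. For the two kernel classes of Section III, we prove the following.

1. For any dynamics, a variant of Algorithm 1 of [1] explores at the cost of extrapolating from the initial ball to radius $R_\star$ (Theorem 1).
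2. With at least two constrained coordinates and a regularity assumption on trajectories, no algorithm has a better rate (Theorem 2). This is the main result.
3. With a sensor of positive range, the cost is instead bounded in terms of that range and the size of the gaps (Theorem 3).
4. A point mass can have arbitrarily small gaps and the largest possible trap radius (Theorem 4).

> *Under the assumptions of Theorem 2, the measurements collected on the way to the farthest trap do not improve the worst-case rate, however close to it the robot can get.*

*Notation:* $\mathcal B_r$ is the closed ball of radius $r$ about the origin of $\mathbb R^d$, and $L=\log(1/\epsilon)$. Positive constants $c,C$ may change between lines and never depend on $\epsilon$. Rates refer to $\epsilon\to0$ with the system and all other parameters fixed. An *analytic arc* is the image of a compact interval under a map that is real analytic on a neighbourhood of it. For $z\in\mathbb C^d$ we write $z\cdot z=\sum_iz_i^2$.

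## II. Problem Statement

Consider a known system
$$\dot x=f(x,a),\qquad x\in\mathcal X,\quad a\in\mathcal A,$$
with Lipschitz $f$ and piecewise continuous inputs. The unknown constraint $q(z)\ge0$ acts on the first $d$ coordinates $z$ of the state. These may be the whole state, as in the theory of [1], or the position, as in its experiments. We assume that $z\in\mathcal B_R$ on $\mathcal X$.

Fix a horizon $T$ and a control invariant terminal set $\mathbb X$. An *excursion* is an admissible trajectory on $[0,T]$ that starts and ends in $\mathbb X$. Its *trace* is the compact set $\zeta=z([0,T])$. The reachable returnable set of $S\subseteq\mathbb R^d$ is
$$\mathcal R(S)=\bigcup\{\zeta:\ \zeta\text{ is a trace and }\zeta\subseteq S\}.$$

**Assumption 1 (Initial ball).** For some $0<r<R$, we have $\mathcal R(\mathcal B_r)=\mathcal B_r$, and any two states of $\mathbb X$ are joined by an admissible trajectory along which $z\in\mathcal B_r$.

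Let $\mathcal H$ be the reproducing kernel Hilbert space of a kernel $k$. The algorithm knows that $q$ belongs to
$$\mathcal Q_\epsilon=\{q\in\mathcal H:\ \|q\|_k\le B,\ \ q\ge\epsilon\text{ on }\mathcal B_r\}.$$
It executes excursions and measures $q$ at points of their traces, with independent $\mathcal N(0,\varsigma^2)$ noise, $\varsigma>0$. It may be adaptive and randomized. Finally, it outputs a set $\hat S$.

**Objective 1 (Maximum safe domain exploration).** Every executed trace lies in $\{q\ge0\}$, and
$$\mathcal R(\{q\ge\epsilon\})\subseteq\mathcal R(\hat S)\subseteq\mathcal R(\{q\ge0\}).$$

This is the first objective of [1], stated without reference to particular confidence bounds. Fix $p\in(0,1/2)$. We denote by $N(\epsilon)$ the least $n$ such that some algorithm with at most $n$ measurements achieves Objective 1 with probability at least $1-p$ for every $q\in\mathcal Q_\epsilon$.

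*Solution approach:* For the upper bound, we tighten the sampling tolerance of [1]. For the lower bound, we place a gate inside a trap and make the route to it a narrow corridor. We then open the gate by a perturbation that is tiny on the initial ball and on the whole accessible part of the corridor.

## III. Background on Analytic Kernels

We consider kernels $k(z,z')=\int e^{i\langle\omega,z-z'\rangle}S(\omega)\,d\omega$ with $k(z,z)=1$, of two types.

- **(SE)** The squared exponential kernel $\exp(-|z-z'|^2/2\ell^2)$.
- **(ET)** Kernels whose spectral density $S$ is bounded away from zero on compact sets and has an exponential tail, $\log S(\omega)=-(\alpha+o(1))|\omega|$ with $0<\alpha<\infty$. This includes every rational quadratic kernel $(1+|z-z'|^2/\alpha^2)^{-\nu}$, $\nu>0$.

Let $\Sigma_b=\{t\in\mathbb C:|\mathrm{Im}\,t|<b/2\}$. Let $H_b(r,\cdot)$ be the bounded harmonic function on $\Sigma_b\setminus[-r,r]$ that equals $1$ on the slit and $0$ on $\partial\Sigma_b$. It depends continuously on $b$. It is the Green potential of a finite even measure $\mu\ge0$ on $[-r,r]$ [15, Ch. II]:
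$$H_b(r,t)=\int G_b(t,s)\,d\mu(s),\qquad G_b(t,s)=-\log\Big|\tanh\frac{\pi(t-s)}{2b}\Big|.\tag{1}$$
In particular, $H_b(r,\rho)$ decreases in $\rho>r$. Comparison with the positive harmonic function $\mathrm{Re}\,e^{-\pi(t-r)/b}$ gives
$$0<H_b(r,\rho)\le e^{-\pi(\rho-r)/b}.\tag{2}$$

For $\rho>r$, we write $\Psi_\epsilon(r,\rho)$ for any quantity of the form
$$\Psi_\epsilon(r,\rho)=\begin{cases}\epsilon^{-2}\exp\!\Big(\big(4\,\mathrm{arccosh}(\rho/r)+o(1)\big)\dfrac{L}{\log L}\Big)&\text{for (SE)},\\[2mm]\epsilon^{-2/H_\alpha(r,\rho)+o(1)}&\text{for (ET)}.\end{cases}$$
The following two standard lemmas are proved in Appendix B.

**Lemma 1 (Extrapolation).** For $\rho>r>0$ there is $\delta\le\epsilon/2$ with $\delta^{-2}=\Psi_\epsilon(r,\rho)$ and the following property. If $\|g\|_k\le2B$ and $|g|\le\delta$ on a ball of radius $r$, then $|g|\le\epsilon/2$ on the concentric closed ball of radius $\rho$.

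**Lemma 2 (Norms and information gain).**

(a) For (SE), a real polynomial $P$ of degree at most $m$ satisfies $\|Pe^{-|z|^2/2\ell^2}\|_k\le|P|_1(Cm)^{m/2}$, where $|P|_1$ is the sum of the absolute values of its coefficients.

(b) For (ET), let $b>\alpha$. If $F$ is holomorphic and bounded by $1$ on the tube $\{|\mathrm{Im}\,z|<b/2\}\subset\mathbb C^d$ and is real on $\mathbb R^d$, then $\|Fe^{-z\cdot z}\|_k\le C_b$.

(c) In both cases, $\mathcal H$ is dense in $C(\mathcal B_R)$, and $\gamma_n=O(\log^{d+1}n)$ on any fixed cube.

## IV. Safe Exploration with Traps: Theoretical Analysis

We first define traps and prove the upper bound. We then develop the lower bound in three steps.

### A. Sample complexity for arbitrary dynamics

**Definition 1 (Trap).** A *trap* is a pair $(O,\zeta)$ of an open set $O\supseteq\mathcal B_r$ and a trace $\zeta\not\subseteq O$ whose *gap* $\mathrm{dist}(\zeta\setminus O,\mathcal R(O))$ is positive. If traps exist, we set
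$$R_\star=\sup\ \mathrm{dist}(0,\zeta\setminus O),\qquad\Delta=\sup\ \mathrm{dist}(\zeta\setminus O,\mathcal R(O)),$$
with both suprema taken over all traps.

In a trap, a robot that has certified $O$ cannot approach the uncertified part of $\zeta$. The quantities $R_\star\in(r,R]$ and $\Delta$ do not depend on the kernel.

Let $\mu_n,\sigma_n$ be the GP posterior mean and standard deviation, and let $\sqrt{\beta_n}=B+\sqrt{2\gamma_n+2\log(1/p)}$. By [16, Theorem 3.11], with probability at least $1-p$ we have $|q-\mu_n|\le\sqrt{\beta_n}\sigma_n$ everywhere and for all $n$. Define
$$\mathcal C_n=\{g\in\mathcal Q_\epsilon:\ |g-\mu_i|\le\sqrt{\beta_i}\,\sigma_i\text{ for all }i\le n\},$$
and let $l_n$ and $u_n$ be the pointwise infimum and supremum over $\mathcal C_n$. These functions are continuous, because bounded subsets of $\mathcal H$ are equicontinuous. Put $w_n=u_n-l_n$ and $O_n=\{l_n>0\}\supseteq\mathcal B_r$.

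*Sampling strategy:* Given a tolerance $\delta\le\epsilon/2$, we use the rule of [1] with these bounds:
$$\text{Find }z\in\mathcal R(O_n)\text{ with }w_n(z)\ge\delta.\tag{3}$$
The robot measures at $z$ during an excursion inside $O_n$. When (3) is infeasible, it stops and outputs $O_n$. It also stops if $\mathcal C_n$ is empty.

**Theorem 1 (Upper bound).** Let Assumption 1 hold and let $k$ be of type (SE) or (ET). If the system has no trap, then $N(\epsilon)\le\epsilon^{-2}\,\mathrm{polylog}(1/\epsilon)$. Otherwise, $N(\epsilon)\le\Psi_\epsilon(r,R_\star)$.

*Proof.* Since $w_n\le2\sqrt{\beta_n}\sigma_n$, the information gain inequality in the proof of [1, Theorem 1] gives, after $n$ measurements,
$$n\delta^2\le\sum_{i\le n}w_{i-1}(z_i)^2\le\frac{8\beta_n\gamma_n}{\log(1+\varsigma^{-2})}.$$
By Lemma 2(c), the process therefore stops after at most $\delta^{-2}\,\mathrm{polylog}(1/\delta)$ measurements.

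We work on the event that $q\in\mathcal C_n$ for all $n$. Then $O_n\subseteq\{q>0\}$, which gives safety and the second inclusion in Objective 1.

Suppose that at termination some trace $\zeta\subseteq\{u_n\ge\epsilon\}$ is not contained in $O_n$. Then
$$w_n\ge\epsilon\ \text{ on }\zeta\setminus O_n,\qquad w_n\le\delta\ \text{ on }\overline{\mathcal R(O_n)}.\tag{4}$$
These two compact sets are disjoint, so $(O_n,\zeta)$ is a trap. If there are no traps, this is a contradiction already for $\delta=\epsilon/2$.

Otherwise, take $\delta$ from Lemma 1 with $\rho=R_\star$. Any two members of $\mathcal C_n$ differ by at most $\delta$ on $\mathcal B_r\subseteq\mathcal R(O_n)$. Hence $w_n\le\epsilon/2$ on $\mathcal B_{R_\star}$. By (4), $\mathrm{dist}(0,\zeta\setminus O_n)>R_\star$, which contradicts Definition 1.

In both cases, $\mathcal R(\{q\ge\epsilon\})\subseteq\mathcal R(\{u_n\ge\epsilon\})\subseteq\mathcal R(O_n)$. ∎

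This proof resolves every trap using only the accuracy reached on the initial ball. We now show that nothing is lost by doing so.

### B. Hiding a gate in a trap

**Lemma 3 (Two-point bound).** Let $(O,\zeta)$ be a trap and $E=\overline{\mathcal R(O)}$. Let $V,W$ be open sets with
$$V\supseteq\zeta\setminus O,\qquad W\supseteq\mathcal B_r\cup(\zeta\cap E).$$
There is $c>0$ such that the following holds for all $\epsilon<c$. If $g\in\mathcal H$ satisfies $g\ge0$ on $\mathbb R^d$, $g\ge1$ on $V$, and $\|g\|_k\le c/\epsilon$, then
$$N(\epsilon)\ge c\,\big(\epsilon\,\sup\nolimits_Wg\big)^{-2}.$$

*Proof.* The set $F=\mathcal B_r\cup(\zeta\setminus V)$ is compact, lies in $O$, and does not meet the closed set $E\setminus W$. Hence $O'=O\setminus(E\setminus W)$ is an open neighbourhood of $F$, and
$$\mathcal R(O')\subseteq O'\cap E\subseteq W\cap E.$$
By density, choose $h\in\mathcal H$ with $h\ge1$ on $F$ and $h<0$ on $\mathcal B_R\setminus O'$. Put $M=1+\max_{\mathcal B_R}|h|$ and
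$$q_1=\epsilon h,\qquad q_0=\epsilon(h+Mg).$$
For small $c$, both functions belong to $\mathcal Q_\epsilon$. Moreover, $q_0\ge\epsilon$ on $\zeta$.

Take a successful algorithm with at most $n$ measurements, and interrupt it just before any measurement outside $W$. Let $\mathcal E$ be the event that it is not interrupted and that $\mathcal R(\hat S)\subseteq E$.

Under $q_1$, every safe trace lies in $O'$, so success implies $\mathcal E$. Under $q_0$, success requires $\zeta\subseteq\mathcal R(\hat S)$. This excludes $\mathcal E$, because $\zeta\not\subseteq E$. The two laws of the interrupted run thus have total variation distance at least $1-2p$. Pinsker's inequality and the chain rule for relative entropy give
$$2(1-2p)^2\le\frac{n\,(\epsilon M\sup_Wg)^2}{2\varsigma^2}.\qquad∎$$

Thus, the perturbation only has to be small near the initial ball and near a *curve*. The corridor $O'$ can be as narrow as we wish, and it does not depend on $\epsilon$.

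### C. Separating the gate from the corridor

We next construct polynomials that are much smaller on a given curve than at almost any other point.

**Lemma 4 (Auxiliary polynomials).** Let $d\ge2$ and let $\Gamma$ be a finite union of analytic arcs. For all large $D$ there is a real polynomial $Q_D$ of degree at most $D$ such that, with constants independent of $D$,
$$|Q_D|\le e^{-cD^2}\text{ on }\Gamma,\qquad|Q_D(z)|\le e^{D^{3/2}}(C+C|z|)^D\text{ on }\mathbb C^d.\tag{5}$$
Moreover, almost every $z\in\mathcal B_{2R}$ satisfies $|Q_D(z)|>1$ for all large $D$. We call such points *generic for $\Gamma$*.

*Proof.* After subdividing, write $\Gamma=\bigcup_{i\le J}\chi_i([-1,1])$, where each $\chi_i$ is holomorphic near the disc $|t|\le2$. Let $s=\lfloor D^2/2J\rfloor$.

Requiring every $P\circ\chi_i$ to vanish to order $s$ at $0$ imposes at most $D^2/2$ real linear conditions on $P$. Since $d\ge2$, the polynomials of degree at most $D$ form a space of larger dimension. Hence there is a solution $P$ with $\max_{\mathcal B_{2R}}|P|=1$.

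Bernstein's growth inequality, applied in each coordinate, gives $|P(z)|\le(C+C|z|)^D$ on $\mathbb C^d$. The Schwarz lemma then gives $|P|\le C^D2^{-s}$ on $\Gamma$. Therefore $Q_D=e^{D^{3/2}}P$ satisfies (5).

The Brudnyi–Ganzburg inequality [17] states that
$$\max_{\mathcal B_{2R}}|P|\le\Big(\frac{4d\,\mathrm{vol}(\mathcal B_{2R})}{\mathrm{vol}(Y)}\Big)^{D}\sup_Y|P|$$
for every $Y\subseteq\mathcal B_{2R}$ of positive measure. For $Y=\mathcal B_{2R}\cap\{|Q_D|\le1\}$, it yields $\mathrm{vol}(Y)\le Ce^{-\sqrt D}$. This is summable in $D$, and the Borel–Cantelli lemma completes the proof. ∎

The hidden part of a given trace need not contain generic points. For instance, it may be the analytic continuation of the accessible part. We use controllability to bend it.

A system is *locally controllable* along a trajectory segment if all sufficiently small perturbations of its endpoints can be joined in the same time, with state and input uniformly as close to the original ones as desired [1, Definition 1]. We call an excursion *regular* if:

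- the part of its trace outside $\mathcal B_r$ is covered by finitely many analytic arcs;
- every time outside a finite set has a neighbourhood in which $a$ is continuous, $(x,a)$ lies in the interior of $\mathcal X\times\mathcal A$, and the system is locally controllable along every segment.

**Assumption 2 (Regular excursions).** The state trajectory of every excursion is a uniform limit of those of regular excursions.

Appendix A verifies this assumption for a class of constrained linear systems and a class of analytic non-linear systems.

**Lemma 5 (Generic gates).** Let $d\ge2$, let Assumptions 1 and 2 hold, and let $r<\rho<R_\star$. There are a trap $(O,\zeta)$ and a finite union of analytic arcs $\Gamma$ such that:

1. $\zeta\cap\overline{\mathcal R(O)}\subseteq\mathcal B_r\cup\Gamma$;
2. $K=\zeta\setminus O$ is finite, and its points are generic for $\Gamma$ and lie outside $\mathcal B_\rho$.

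*Proof.* Take a trap $(O_0,\zeta_0)$ with $\mathrm{dist}(0,\zeta_0\setminus O_0)>\rho$, and put $E_0=\overline{\mathcal R(O_0)}$. Choose a smooth $\psi:\mathbb R^d\to[0,1]$ that equals $1$ on $\zeta_0\setminus O_0$ and has compact support in $\{\rho<|z|<2R\}\setminus E_0$.

The trace $\zeta_0$ lies in the open set $U=O_0\cup\{\psi>2/3\}$. By Assumption 2, some regular excursion stays in $U$ and enters $\{\psi>2/3\}$. Let $\Gamma$ be the union of its analytic arcs, and put $\varphi(t)=\psi(z(t))$. This function is piecewise $C^1$ and vanishes at $0$ and $T$.

*Choice of a level.* Almost every $v\in(1/3,2/3)$ has the following properties:

- It is not the value of $\varphi$ at any of the finitely many exceptional times.
- It is a regular value of both $\varphi$ and $\psi$, by Sard's theorem.
- Generic points are dense in the hypersurface $\{\psi=v\}$, by Lemma 4 and the coarea formula.

Fix such a $v$. Then $\varphi=v$ at a finite, non-empty set of times $t_j$. Choose disjoint closed intervals $I_j$ centred at $t_j$, contained in the neighbourhoods given by regularity, on which $\varphi>0$ and $\varphi'\ne0$.

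*Bending the excursion.* Pick generic points $z_j\in\{\psi=v\}$ close to $z(t_j)$. By local controllability on the two halves of $I_j$, we can modify the excursion on $I_j$ alone so that it passes through $z_j$ at time $t_j$.

If $z_j$ is close enough to $z(t_j)$, the changes in state and input are uniformly small. The modified segment is then admissible and stays in $U\cap\{\psi>0\}$. By continuity of $f$, the function $\psi$ remains strictly monotone along it. The new trace $\zeta\subseteq U$ therefore meets $\{\psi=v\}$ exactly in the points $z_j$.

*The new trap.* Define
$$O=(O_0\cap\{\psi<v\})\cup\{\psi>v\}.$$
Then $O\supseteq\mathcal B_r$, and $\zeta\setminus O$ consists of the points $z_j$. An excursion in $O$ starts where $\psi=0$ and cannot cross $\{\psi=v\}$, so it lies in $O_0$. Hence $\overline{\mathcal R(O)}\subseteq E_0\subseteq\{\psi=0\}$.

This shows that $(O,\zeta)$ is a trap. It also shows that $\zeta\cap\overline{\mathcal R(O)}$ lies in the unmodified part of the trace, and thus in $\mathcal B_r\cup\Gamma$. ∎

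### D. The matching lower bound

**Theorem 2 (Minimax rate).** Let $d\ge2$, let Assumptions 1 and 2 hold, and suppose that the system has a trap. Then, as $\epsilon\to0$,
$$N(\epsilon)=\epsilon^{-2}\exp\!\Big(\big(4\,\mathrm{arccosh}(R_\star/r)+o(1)\big)\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\Big)\quad\text{for (SE)},$$
$$N(\epsilon)=\epsilon^{-2/H_\alpha(r,R_\star)+o(1)}\quad\text{for (ET)}.$$
In the second case, $2/H_\alpha(r,R_\star)\ge2e^{\pi(R_\star-r)/\alpha}$.

*Proof.* The upper bounds are Theorem 1, and the last claim is (2). For the lower bounds, fix $\rho\in(r,R_\star)$ and a small $\eta>0$. Take $O,\zeta,\Gamma,K$ from Lemma 5.

We multiply $Q_D$ by a radial function that is exponentially small in $m=2\lceil D^{7/4}\rceil$ on the initial ball. Since $D^{3/2}\ll m\ll D^2$, the factor $Q_D$ dominates on $\Gamma$ and has a negligible cost elsewhere.

*Case (SE).* Let $\theta=\mathrm{arccosh}(\rho/r)$ and let $T_m$ be the Chebyshev polynomial. Since $m$ is even,
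$$\Pi(z)=Q_D(z)\,\frac{T_m(|z|/r)}{T_m(\rho/r)}$$
is a polynomial of degree at most $m'=m+D$. We have $T_m(\rho/r)\ge e^{m\theta}/2$. Together with (5) and the genericity of $K$, this gives, for large $D$,
$$|\Pi|>1\text{ on }K,\qquad|\Pi|\le e^{-m\theta+O(D^{3/2})}\text{ on }\mathcal B_r,\qquad|\Pi|\le C^me^{-cD^2}\text{ on }\Gamma.$$
Fix $D$, independently of $\epsilon$, so large that the open sets
$$V=\{|\Pi|>1,\ |z|<2R\},\qquad W=\{|\Pi|<e^{-(1-\eta)\theta m'}\}$$
contain $K$ and $\mathcal B_r\cup\Gamma$, respectively.

Let $j$ be the largest integer with $2jm'\le(2-\eta)L/\log L$, and put
$$g=\Pi^{2j}\,e^{(4R^2-|z|^2)/2\ell^2}.$$
Then $g\ge0$, and $g\ge1$ on $V$. Since $|\Pi^{2j}|_1\le|\Pi|_1^{2j}$, Lemma 2(a) gives
$$\log\|g\|_k\le(1-\eta/2)L+O(L/\log L).$$
Hence Lemma 3 applies for small $\epsilon$ and yields
$$N(\epsilon)\ge c\,\epsilon^{-2}e^{4jm'(1-\eta)\theta}\ge c'\epsilon^{-2}\exp\!\Big(2(2-\eta)(1-\eta)\,\theta\,\frac L{\log L}\Big).$$
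Letting $\eta\downarrow0$ and $\rho\uparrow R_\star$ proves the claim.

*Case (ET).* Fix $b>\alpha$ and write $H=H_b(r,\rho)$. Approximate the measure $\mu$ in (1) weakly by measures $\mu'=\kappa^{-1}\sum_i(\delta_{s_i}+\delta_{-s_i})$, with $\kappa>0$ and finitely many $s_i\in[-r,r]$. Put
$$F(t)=\prod_i\tanh\frac{\pi(t-s_i)}{2b}\,\tanh\frac{\pi(t+s_i)}{2b}.$$
This function is even, bounded by $1$ on $\Sigma_b$, and increasing on $[r,\infty)$. It satisfies $-\log|F(t)|=\kappa\int G_b(t,s)\,d\mu'(s)$.

By Dini's theorem, $\int\min(G_b,M)\,d\mu$ increases to $1$ uniformly on $[-r,r]$ as $M\to\infty$. For fixed $M$, the truncated kernel is continuous, so its $\mu'$-integrals converge uniformly there. The function $G_b(\rho,\cdot)$ is also continuous on $[-r,r]$. We can therefore fix $\mu'$ such that
$$|F|\le e^{-\kappa(1-\eta)}\text{ on }[-r,r],\qquad F\ge e^{-\kappa(H+\eta)}\text{ on }[\rho,\infty).\tag{6}$$

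For $z\in\mathbb C^d$,
$$2\big(\mathrm{Im}\sqrt{z\cdot z}\big)^2=|z\cdot z|-\mathrm{Re}(z\cdot z)\le2|\mathrm{Im}\,z|^2.$$
As $F$ is even, $F(\sqrt{z\cdot z})$ is thus holomorphic and bounded by $1$ on the tube $\{|\mathrm{Im}\,z|<b/2\}$. By (5), the same holds for $e^{-2D^{3/2}}Q_D(z)e^{-z\cdot z}$ when $D$ is large. Define
$$\Pi(z)=F(\sqrt{z\cdot z})^m\,e^{-2D^{3/2}}Q_D(z)\,e^{-z\cdot z}.$$
From (5), (6) and the genericity of $K$, for large $D$,
$$|\Pi|\ge e^{-m\kappa(H+\eta)-3D^{3/2}}\text{ on }K,\quad|\Pi|\le e^{-m\kappa(1-\eta)}\text{ on }\mathcal B_r,\quad|\Pi|\le e^{-cD^2}\text{ on }\Gamma.$$
Fix $D$ so large that the open subsets of $\mathbb R^d$
$$V=\{|\Pi|>e^{-m\kappa(H+2\eta)},\ |z|<2R\},\qquad W=\{|\Pi|<e^{-m\kappa(1-2\eta)}\}$$
contain $K$ and $\mathcal B_r\cup\Gamma$, respectively. Put
$$g=e^{2jm\kappa(H+2\eta)}\,\Pi^{2j}\,e^{4R^2-z\cdot z}.$$
Then $g\ge0$ on $\mathbb R^d$ and $g\ge1$ on $V$. Lemma 2(b) gives $\|g\|_k\le Ce^{2jm\kappa(H+2\eta)}$, with $C$ independent of $j$.

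Take the largest $j$ for which this bound is at most the threshold $c/\epsilon$ of Lemma 3. Then $2jm\kappa=L/(H+2\eta)+O(1)$, and so
$$\epsilon\sup_Wg\le C\,\epsilon^{(1-2\eta)/(H+2\eta)}.$$
Lemma 3 yields $N(\epsilon)\ge c\,\epsilon^{-2(1-2\eta)/(H+2\eta)}$. Letting $\eta\downarrow0$, $b\downarrow\alpha$ and $\rho\uparrow R_\star$ completes the proof. ∎

Thus, for these systems and kernels, a bound of order $\epsilon^{-2}\,\mathrm{polylog}(1/\epsilon)$ holds if and only if there is no trap. When there is one, the bound of [1] cannot be repaired by any fixed power of $\gamma_n$. The size $\Delta$ of the gaps does not appear in the rate.

## V. Safe Exploration Using a Sensing Range

The lower bound relies on measurements being confined to a narrow corridor. Suppose instead that the robot may measure $q$ at any point within distance $\lambda>0$ of its current $z$, whether or not that point is safe. Let $N_\lambda(\epsilon)$ be the resulting sample complexity.

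**Theorem 3.** Let Assumption 1 hold, let $k$ be of type (SE) or (ET), and suppose that the system has a trap. If $\lambda\ge\Delta$, then $N_\lambda(\epsilon)\le\epsilon^{-2}\,\mathrm{polylog}(1/\epsilon)$. If $\lambda<\Delta$, then $N_\lambda(\epsilon)\le\Psi_\epsilon(\lambda,\Delta)$.

*Proof.* In (3), replace $\mathcal R(O_n)$ by $\mathcal R(O_n)+\mathcal B_\lambda$. Take $\delta=\epsilon/2$ in the first case. In the second case, take $\delta$ from Lemma 1 with radii $\lambda$ and $\Delta$.

Safety and the sample count follow as in Theorem 1. At termination, $w_n\le\epsilon/2$ on the closed $\Delta$-neighbourhood of $\mathcal R(O_n)$. A trace satisfying (4) would therefore form a trap with gap larger than $\Delta$, which is impossible. ∎

Thus, any positive sensing range gives an exponent that is bounded in terms of $\lambda$, $\Delta$ and the kernel, wherever the traps lie.

## VI. Examples

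### A. A point mass with arbitrarily small inertia

Let $z\in\mathcal B_R\subset\mathbb R^2$ be the position of a point mass with
$$\ddot z=a,\qquad|\dot z|\le1,\qquad|a|\le A.$$
The terminal set is the origin at rest, the horizon is $T=3R$, and $r\in(0,R)$ is arbitrary. By $A=\infty$ we mean the kinematic model $\dot z=a$, $|a|\le1$.

**Theorem 4.** For $A=\infty$, there is no trap. For every sufficiently large finite $A$, we have $\Delta\le(\log2)/A$ and $R_\star=R$. Consequently, for kernels of type (SE) or (ET),
$$N(\epsilon)\le\epsilon^{-2}\,\mathrm{polylog}(1/\epsilon)\ \text{ for }A=\infty,\qquad N(\epsilon)=\Psi_\epsilon(r,R)\ \text{ for large finite }A.$$

*Proof.* Radial round trips give Assumption 1. For finite $A$, Lemma 6(i) gives Assumption 2. By Theorems 1 and 2, it remains to prove the claims about traps.

*The gaps are small.* Let $z$ be an excursion that leaves an open set $O\supseteq\mathcal B_r$. After reversing time if necessary, its first exit time satisfies $t_1\le T/2$. For $0<\tau<t_1$ and $0\le t\le2\tau$, put
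$$s(t)=\frac{\log\cosh(A\tau)-\log\cosh(A(\tau-t))}{A}.$$
Then $0\le s\le\tau$, $|\dot s|\le1$ and $\ddot s=-A(1-\dot s^2)$. The motion $z\circ s$ has speed at most $1$ and acceleration at most $A\dot s^2+|\ddot s|=A$. It starts and ends at rest at the origin. Followed by waiting, it is therefore an excursion in $O$.

This excursion reaches $z(s(\tau))$, where $s(\tau)\ge\tau-(\log2)/A$. Letting $\tau\uparrow t_1$ bounds the gap by $(\log2)/A$. For $A=\infty$, the choice $s(t)=\min(t,2\tau-t)$ gives gap zero.

*There are traps at the edge of the workspace.* Take the boundary of a circular sector of radius $R$ with apex at the origin, and round its two outer corners with arcs of radius $1/A$. For large $A$, we can choose the opening angle near $1$ so that this curve $\zeta$ has length $T-1/A$ and meets $\mathcal B_r$ only in its radial sides. Accelerating, travelling at unit speed and braking traverses it in time $T$. Hence $\zeta$ is a trace, and its midpoint lies on $\partial\mathcal B_R$.

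Fix a small $\eta<1/(2A)$. Let $I$ be the open subarc of length $2\eta$ centred at the midpoint, and put $F=\mathcal B_r\cup(\zeta\setminus I)$. Let $O_j$ be the open $1/j$-neighbourhood of $F$. For large $j$, the set $\zeta\setminus O_j$ is a non-empty subset of $I$.

Suppose that $(O_j,\zeta)$ fails to be a trap for arbitrarily large $j$. Then there are excursions in $O_j$ that come within $1/j$ of $I$. By the Arzelà–Ascoli theorem, a subsequence converges in $C^1$ to a motion in $F$ with speed at most $1$ and $A$-Lipschitz velocity. This motion starts and ends at rest at the origin, and it visits an endpoint of $I$. Its velocity vanishes there, since that point is a free end of an arc of $F$.

The outward and return legs each have length at least $(T-1/A)/2-\eta\ge1/A$. A rest-to-rest motion of length $y\ge1/A$ takes time at least $y+1/A$. Therefore
$$T\ge(T-1/A)-2\eta+2/A>T,$$
which is a contradiction. Hence $R_\star\ge R-\eta$ for every small $\eta$. ∎

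For example, take a rational quadratic kernel with $R-r=\alpha$. The kinematic robot needs at most $\epsilon^{-2+o(1)}$ measurements. With any large finite acceleration bound, the exponent is at least $2e^\pi>46$.

By Lemma 1, that rate is already attained by a robot that applies (3) only inside $\mathcal B_r$. By Theorem 3, a sensing range of $(\log2)/A$ restores the exponent $2$. The value of $\epsilon$ below which the lower bound takes effect depends on $A$.

### B. Constraints on position and velocity

The traps of Theorem 4 arise from the finite horizon. When the constraint may depend on a velocity, traps arise for a different reason: the constraint can forbid stopping.

**Proposition 1.** Let Assumption 1 hold, and suppose that $d\ge2$ and $\dot z_1=z_2$. If some excursion reaches $z_1>\rho$ for a number $\rho\ge r$, then a trap exists and $R_\star>\rho$.

*Proof.* The critical values of the $C^1$ function $z_1(t)$ form a compact null set. Choose an interval $[v,v']\subset(\rho,\max z_1)$ of regular values, with $v<v'$. Put
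$$O=\{z_1<v\}\cup\{z_1<v',\ z_2\ne0\}.$$
The trace $\zeta$ of the given excursion satisfies $\zeta\setminus O=\zeta\cap\{z_1\ge v'\}\neq\emptyset$.

Along any excursion, $z_1$ attains its maximum either in $\mathbb X$ or at a point with $z_2=0$. Hence $\mathcal R(O)\subseteq\{z_1<v\}$, and $(O,\zeta)$ is a trap with $\mathrm{dist}(0,\zeta\setminus O)\ge v'$. ∎

Consider the scalar double integrator $\dot z_1=z_2$, $\dot z_2=a$ with $\mathcal X=\mathcal B_R$, $\mathcal A=\mathbb R$, $\mathbb X=\{0\}$ and $T\ge12$. For $0<s\le R$, apply $a=s$ until $|z|=s$. Then apply $a=-z_1$ for a full turn and onward to the reflection of the entry point in the $z_1$-axis. Finally, $a=s$ returns the state to the origin.

This takes less than $2+3\pi<12$ time units, so Assumption 1 holds and $R_\star=R$. By Lemma 6(i) and Theorem 2, $N(\epsilon)=\Psi_\epsilon(r,R)$.

Thus, local controllability with unconstrained inputs does not by itself give the rate of [1]. This does not contradict [1, Theorem 2], which also assumes regularity of the reachable returnable sets.

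## VII. Conclusion

We determined the minimax rate of safe guaranteed exploration for two classes of analytic kernels, under Assumptions 1 and 2 and with at least two constrained coordinates. The dynamics enter the rate only through the trap radius. The guarantee of [1] is therefore unstable under arbitrarily small gaps, while a short-range sensor makes it stable.

Our results are worst-case and asymptotic, and they concern excursions of a fixed horizon from a fixed terminal set. Growing terminal sets and re-planning can remove horizon-induced traps and are not covered. Bounds that are uniform in the gap and the tolerance remain open.

## Appendix

### A. Locally controllable systems

**Lemma 6.** Assumption 2 holds in each of the following cases.

(i) The system is linear and controllable, $\mathbb X=\{0\}$, and $\mathcal X,\mathcal A$ are convex with the origin in their interiors.

(ii) The map $f$ is real analytic, the system is locally controllable along every trajectory, $\mathcal X$ is open, inputs are unconstrained, and $|z|<r$ on $\mathbb X$.

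*Proof.* (i) Multiplying an excursion by $1-\eta$ keeps it at a positive distance from the boundaries of $\mathcal X$ and $\mathcal A$. Approximate its input by a piecewise constant one. Remove the small terminal error with the minimum-energy input, which is small and analytic in time. The resulting excursion is piecewise analytic and lies in the interior of the constraints. The controllability Gramian is invertible on every interval, which gives local controllability along every segment.

(ii) Choose $\tau>0$ such that $|z|<r$ on $[T-\tau,T]$. Approximate the input on $[0,T-\tau]$ by a piecewise constant one. This gives a nearby piecewise analytic trajectory. Local controllability along the last segment restores the original endpoint without leaving $\mathcal X$ or $\mathcal B_r$. ∎

### B. Auxiliary lemmas on analytic kernels

The elements of $\mathcal H$ are the real functions $g(z)=\int e^{i\langle\omega,z\rangle}\hat g(\omega)\,d\omega$ with $\|g\|_k^2=\int|\hat g|^2/S<\infty$. By the Cauchy–Schwarz inequality, for $z,y\in\mathbb R^d$,
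$$|g(z+iy)|^2\le\|g\|_k^2\int e^{-2\langle\omega,y\rangle}S(\omega)\,d\omega.\tag{7}$$

*Proof of Lemma 1.* Let $\phi(t)$ be the restriction of $g$ to a line through the centre of the ball, so that $|\phi|\le\delta$ on $[-r,r]$.

For (ET) and $b<\alpha$, (7) bounds $\phi$ on $\Sigma_b$ by a constant. The two-constants theorem gives $|\phi|\le C\delta^{H_b(r,\rho)}$ on $[-\rho,\rho]$. Hence $\delta=c\,\epsilon^{1/H_b(r,\rho)}$ suffices. Let $b\uparrow\alpha$.

For (SE), (7) gives $|\phi(t)|\le2Be^{|t|^2/\ell^2}$. Cauchy's estimate on $|t|=\sqrt j$ bounds the $j$-th Taylor coefficient by $2B(C/j)^{j/2}$. Put
$$m=\lceil(2+\eta)L/\log L\rceil,\qquad\theta=\mathrm{arccosh}(\rho/r),\qquad\delta=\epsilon e^{-m\theta}/8.$$
For small $\epsilon$, the Taylor remainder after degree $m$ is at most $\epsilon^{1+\eta/3}\le\delta$ on $[-\rho,\rho]$. The Taylor polynomial is thus bounded by $2\delta$ on $[-r,r]$. By Chebyshev's extremal property, it is bounded by $2\delta e^{m\theta}=\epsilon/4$ on $[-\rho,\rho]$. Hence $|\phi|\le\epsilon/2$ there. Let $\eta\downarrow0$. ∎

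*Proof of Lemma 2.* (a) The functions $z^\iota e^{-|z|^2/2\ell^2}/(\ell^{|\iota|}\sqrt{\iota!})$, indexed by multi-indices $\iota$, are orthonormal in $\mathcal H$ [18]. Apply the triangle inequality and $\iota!\le m^m$.

(b) Choose $b'\in(\alpha,b)$. Shifting the Fourier integral of $g=Fe^{-z\cdot z}$ by $-ib'\omega/(2|\omega|)$ gives $|\hat g(\omega)|\le Ce^{-b'|\omega|/2}$, with $C$ independent of $F$. The function $e^{-b'|\omega|}/S(\omega)$ is integrable.

(c) By (a) and (b), $\mathcal H$ contains all polynomials multiplied by a fixed Gaussian. Density follows from the Weierstrass theorem.

By (7), the unit ball of $\mathcal H$ is uniformly bounded on a complex neighbourhood of the cube. By Bernstein's theorem, truncating the tensor Chebyshev series at degree $m$ approximates its elements within $Ce^{-cm}$. Hence every $k(z,\cdot)$, with $z$ in the cube, lies within $Ce^{-cm}$ of one subspace of dimension at most $(m+1)^d$. Fischer's determinant inequality then gives
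$$2\gamma_n\le(m+1)^d\log(1+n/\varsigma^2)+Cne^{-2cm}.$$
Take $m$ to be a large multiple of $\log n$. ∎
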